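\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sq}{^{\langle q\rangle}}

\title{Sharp bounds on negative correlation for random vectors\\ with sub-Gaussian stable marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of moments estimates the dispersion matrix of a sub-Gaussian stable vector from two coordinates at a time. It therefore converges as soon as all pairs are sub-Gaussian, and we ask how far its limit can be from positive semi-definite. If every $k$ out of $p$ coordinates are sub-Gaussian $\alpha$-stable with a common correlation, we show that the least possible value of this correlation is asymptotic to $-K(\alpha+k-2)/p$. Here $K$ is an explicit quotient of gamma functions which decreases from $\pi/2$ to $1$. For pairs, the same constant gives a sharp dimension-free eigenvalue criterion for all weakly correlated matrices. It also gives, to first order, the unavoidable error of positive semi-definite estimators built from pairs or triples of coordinates.
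\end{abstract}

\section{Introduction}
For $0<\alpha<2$ and a positive semi-definite matrix $\Sig$, the sub-Gaussian stable law $S_p(\boldsymbol\mu,\Sig,\alpha)$ on $\R^p$ has the characteristic function
\begin{equation}\label{cf}
\phi(\mathbf t)=\exp\Big\{i\mathbf t^\top\boldsymbol\mu-\big(\tfrac12\mathbf t^\top\Sig\mathbf t\big)^{\alpha/2}\Big\}.
\end{equation}
It is the law of $\boldsymbol\mu+\sqrt A\,\mathbf g$, where $\mathbf g\sim N(0,\Sig)$ is independent of a positive variable $A$ with $\E e^{-sA}=e^{-s^{\alpha/2}}$. The moment $\E A^s$ is finite exactly when $s<\alpha/2$; see \cite{ST}.

Building on \cite{Press,Kring}, Bodnar, Otryakhin and Thors\'en \cite{BOT} estimate $\Sig$ from the empirical characteristic function $\hat\phi_n$. Their off-diagonal entries are
\begin{equation}\label{bot}
\hat\Sig_{ij}=\tfrac12\big[-\log|\hat\phi_n(\mathbf e_i+\mathbf e_j)|\big]^{2/\hat\alpha}-\tfrac12\big[-\log|\hat\phi_n(\mathbf e_i-\mathbf e_j)|\big]^{2/\hat\alpha},
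\end{equation}
while the diagonal entries and $\hat\alpha$ come from one-dimensional marginals. Their consistency proof uses (\ref{cf}) only for pairs of coordinates. If the pairs were Gaussian, the limit would be a covariance matrix whatever the joint law. Stable pairs have no variance to enforce this. How negative can the spectrum of the limit be?

The simplest case is that of $p$ coordinates with a common correlation $\rho$, for which (\ref{cf}) requires $\rho\ge-1/(p-1)$. We prove that if only the $k$-dimensional marginals are required to be sub-Gaussian, then the numerator $1$ has to be replaced, asymptotically, by $K(\alpha+k-2)$, where
\begin{equation}\label{K}
K(\nu)=\frac{\sqrt\pi\;\Gamma\big(\frac{1+\nu}2\big)}{2\,\Gamma\big(1+\frac\nu4\big)^2}\quad\text{for }0<\nu\le2,\qquad K(\nu)=1\quad\text{for }\nu\ge2 .
\end{equation}
The constant is approached by jointly stable vectors whose marginals are exactly sub-Gaussian. For $k=2$ we treat all weakly correlated matrices, and the threshold for the smallest eigenvalue is $1-K(\alpha)$.

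It is well known that entrywise estimates such as that of Gnanadesikan and Kettenring \cite{GK}, of which (\ref{bot}) is a version, can be indefinite in a finite sample. A repair is given in \cite{MZ}, and \cite{HNA} shows that the estimate based on signs can be indefinite from dimension four on. Raymaekers and Rousseeuw \cite{RR} keep positive semi-definiteness by correlating transformed coordinates. They point out that this shrinks the correlations, and that correcting the bias would destroy the property. We determine the least shrinkage that any procedure based on pairs or triples must incur in the stable model.

On the population side, the closest results known to us concern attainable matrices of Kendall's tau \cite{MNS}. Together with the arcsine law they give $\rho\ge-\sin\frac{\pi}{2(p-1)}$ for elliptical pairs. The resulting constant $\pi/2$ is the limit of $K(\nu)$ as $\nu\to0$, and by our results it is not sharp for any $\alpha$. We have not found the sharp constant in the literature.

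Several of our tools are borrowed. The lower bounds use fractional lower-order moments \cite{MN} and the fact that conditioning improves the integrability of stable variables \cite[Chapter 5]{ST}. The constructions use the negative correlation of sampling without replacement, as in finite exchangeability \cite{DF}, the rounding devices of \cite{Kri,CW}, and the Gram--Schmidt walk \cite{BDGL,HSSZ}.

\section{Estimation based on low-dimensional marginals}
The index $\alpha\in(0,2)$ is fixed throughout.

\begin{definition}
Let $2\le k\le p$. A random vector $\x\in\R^p$ is \emph{$k$-wise sub-Gaussian} with dispersion matrix $\Sig$ if $\x_I\sim S_k(0,\Sig_{II},\alpha)$ for every set $I$ of $k$ indices. A symmetric matrix with unit diagonal is \emph{$k$-attainable} if it is the dispersion matrix of such a vector.
\end{definition}

The definition asks only the principal blocks of order $k$ to be positive semi-definite. By the law of large numbers, the estimator of \cite{BOT}, with $\hat\alpha$ averaged over the coordinates, converges almost surely to $\Sig$ under any such law with positive diagonal. So every $2$-attainable matrix is a possible limit of (\ref{bot}).

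We write $\mathbf R_\rho$ for the matrix with unit diagonal and all other entries equal to $\rho$. For a symmetric matrix $\mathbf M$ let
\[
\delta(\mathbf M)=\max_i\Big(\sum_j\mathbf M_{ij}^2\Big)^{1/2}.
\]
Let $m_s=\E|g|^s$ for a standard normal $g$, and let $x\sq=|x|^q\operatorname{sign}x$. For $\nu\le2$, formula (\ref{K}) says that
\begin{equation}\label{Km}
K(\nu)=m_\nu/m_{1+\nu/2}^2 .
\end{equation}
The function $K$ is continuous. It decreases strictly on $(0,2)$, because the digamma function increases and $(1+\nu)/2<1+\nu/4$ there.

For $0<q\le1$ and standard normal $g_1,g_2$ with correlation $t$, put $\psi_q(t)=\E[g_1\sq g_2\sq]/m_{2q}$. The Hermite expansion shows that $\psi_q$ is an odd power series with non-negative coefficients which sum to one. Its linear coefficient is $m_{1+q}^2/m_{2q}=1/K(2q)$. Hence
\begin{equation}\label{psi}
\psi_q(t)\le\frac t{K(2q)}\quad\text{for }t\le0,\qquad
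\Big|\psi_q(t)-\frac t{K(2q)}\Big|\le\Big(1-\frac1{K(2q)}\Big)|t|^3 .
\end{equation}

\begin{prop}[Lower bounds]\label{lower}
\begin{enumerate}
\item[(a)] If $\mathbf R_\rho$ is $k$-attainable in dimension $p$, then $\rho\ge-K(\alpha+k-2)/(p-1)$.
\item[(b)] If $\mathbf R$ is $2$-attainable, then $\lambda_{\min}(\mathbf R)\ge-(K(\alpha)-1)\big(1+\delta(\mathbf R-\mathbf I)^3\big)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\x$ attain the matrix, which we call $\Sig$, and let $J=\{1,\dots,k-2\}$. In (b) the set $J$ is empty. In (a) we may assume $\rho<0$. Then $\rho\ge-1/(k-1)$, so the blocks of order $k-1$ are positive definite.

For $i\notin J$ put $y_i=x_i-\Sig_{iJ}\Sig_{JJ}^{-1}\x_J$. Denote by $d_i^2$ and $\rho_{ij\cdot J}$ the partial variances and partial correlations computed from $\Sig$. Take $0<q<1$ with $2q<\alpha+k-2$. If $k>2$, choose $\beta\in[0,k-2)$ with $2q-\beta<\alpha$; if $k=2$, omit the factor $|\x_J|^{-\beta}$ below. Each subvector $\x_{J\cup\{i,j\}}$ has a representation $\sqrt A\,\mathbf g$, in which the Gaussian residuals are independent of $\mathbf g_J$. Therefore
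\begin{equation}\label{gram}
\E\big[|\x_J|^{-\beta}y_i\sq y_j\sq\big]=\E A^{q-\beta/2}\cdot\E|\mathbf g_J|^{-\beta}\cdot m_{2q}\,(d_id_j)^q\,\psi_q(\rho_{ij\cdot J}),
\end{equation}
and all the expectations are finite. The left side is a Gram matrix, so $(\psi_q(\rho_{ij\cdot J}))_{i,j\notin J}$ is positive semi-definite.

In (a) all partial correlations equal $\rho'=\rho/(1+(k-2)\rho)$. Summing the entries and using (\ref{psi}) gives $1+(p-k+1)\rho'/K(2q)\ge0$. Thus
\[
\rho\ge-\frac{K(2q)}{p-k+1+(k-2)K(2q)}\ge-\frac{K(2q)}{p-1}.
\]
In (b) put $\mathbf B=\mathbf R-\mathbf I$. The operator norm of a symmetric matrix is at most its largest absolute row sum. So (\ref{psi}) gives
\[
0\le1+\lambda_{\min}(\mathbf B)/K(2q)+\big(1-1/K(2q)\big)\delta(\mathbf B)^3 .
\]
In both cases it remains to let $2q$ increase to $\min(2,\alpha+k-2)$.
\end{proof}

\section{The limiting form of the bounds}
Proposition \ref{lower} uses only one family of test functions. Our main results show that, asymptotically, there is no other obstruction.

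\begin{thm}\label{equi}
Let $k\ge2$ and $0<\kappa<K(\alpha+k-2)$. For all sufficiently large $p$ there is a symmetric $\alpha$-stable vector in $\R^p$ which is $k$-wise sub-Gaussian with dispersion matrix $\mathbf R_{-\kappa/p}$. Consequently,
\[
\lim_{p\to\infty}\;p\cdot\inf\{\rho:\ \mathbf R_\rho\text{ is $k$-attainable in dimension }p\}=-K(\alpha+k-2).
\]
\end{thm}

Thus, on this scale, a third coordinate has the same effect as raising the index of stability by one. For pairs, neither exchangeability nor any other structure is needed.

\begin{thm}\label{spec}
For every $\varepsilon>0$ there is $\delta_0=\delta_0(\alpha,\varepsilon)>0$ with the following property. Let $\mathbf R$ be a symmetric matrix of any order, with unit diagonal, such that
\[
\delta(\mathbf R-\mathbf I)\le\delta_0\qquad\text{and}\qquad\lambda_{\min}(\mathbf R)\ge1-K(\alpha)+\varepsilon .
\]
Then $\mathbf R$ is the dispersion matrix of a $2$-wise sub-Gaussian, symmetric $\alpha$-stable vector.
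\end{thm}

Both theorems are proved in Section \ref{proofs}. By Proposition \ref{lower}(b), the threshold $1-K(\alpha)$ cannot be lowered. Some condition of weak correlation is needed for a threshold to exist: repeating the coordinates of an indefinite example makes the smallest eigenvalue arbitrarily negative.

The theorems have a consequence for the correctly specified model (\ref{cf}). Call a sequence of matrix estimators \emph{$k$-local} if the entry $(i,j)$ uses only the coordinates $i$, $j$ and at most $k-2$ further coordinates, fixed in advance for that entry. Let $\Theta_{p,\varepsilon}$ be the set of positive definite $p\times p$ matrices with unit diagonal whose other entries lie in $[-\varepsilon,\varepsilon]$. For independent observations from $S_p(0,\Sig,\alpha)$ define
\[
\mathcal R_k(p,\varepsilon)=\inf_{\hat\Sig}\ \sup_{\Sig\in\Theta_{p,\varepsilon}}\ \max_{i,j}\ \limsup_{n\to\infty}\E|\hat\Sig_{ij}-\Sig_{ij}|,
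\]
where the infimum is over $k$-local estimators which are positive semi-definite for every data set.

\begin{cor}[The cost of positive semi-definiteness]\label{risk}
Let $k\in\{2,3\}$. As $\varepsilon\to0$, uniformly in $p\ge2/\varepsilon$,
\[
\mathcal R_k(p,\varepsilon)=\Big(1-\frac1{K(\alpha+k-2)}+o(1)\Big)\varepsilon .
\]
\end{cor}

\begin{proof}
\emph{Lower bound.} We may assume $K(\alpha+k-2)>1$. Take $1<\kappa<K(\alpha+k-2)$, and put $N=\lceil\kappa/\varepsilon\rceil$ and $\rho=-\kappa/N$. Since $\kappa<\pi/2$, we have $N\le p$ for small $\varepsilon$. Let $\mathbf z\in\R^N$ be given by Theorem \ref{equi}, and apply an estimator to independent copies of $(z_1,\dots,z_{N-1},z_N,\dots,z_N)\in\R^p$.

An entry $(i,j)$ with $i,j<N$ uses at most one coordinate of index $N$ or more. So the coordinates it uses are sub-Gaussian with common correlation $\rho$. They have the same law under $S_p(0,\Sig,\alpha)$, where $\Sig\in\Theta_{p,\varepsilon}$ equals $\mathbf R_\rho$ on these coordinates and the identity matrix elsewhere. If $r$ is the worst-case error of the estimator, it follows that $\limsup_n\E\hat\Sig_{ij}\le(\mathbf R_\rho)_{ij}+r$. The sum of $\hat\Sig_{ij}$ over $i,j<N$ is non-negative, whence
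\[
r\ge\frac{-1-(N-2)\rho}{N-1}=\Big(1-\frac1\kappa+o(1)\Big)\varepsilon .
\]
Now let $\kappa$ increase to $K(\alpha+k-2)$.

\emph{Upper bound.} Choose $q$ and $\beta$ as in (\ref{gram}), and let $x_{li}$ be the $i$-th coordinate of the $l$-th observation. For $k=2$ let $\hat\Sig_{ij}$ be the cosine of the angle between the vectors $(x_{li}\sq)_{l\le n}$ and $(x_{lj}\sq)_{l\le n}$. It converges to $\psi_q(\Sig_{ij})$.

For $k=3$ put $\hat b_1=1$. For $i>1$ let $\hat b_i$ be the estimate (\ref{bot}) of $\Sig_{1i}$, computed with the true $\alpha$ and truncated to $[-1,1]$. Let $\hat r_{ij}$ be the cosines between the vectors $\big(|x_{l1}|^{-\beta/2}(x_{li}-\hat b_ix_{l1})\sq\big)_{l\le n}$, and set
\[
\hat\Sig_{ij}=\hat b_i\hat b_j+(1-\hat b_i^2)^{1/2}(1-\hat b_j^2)^{1/2}\,\hat r_{ij}.
\]
In both cases undefined components and cosines are set to zero, except that the diagonal cosines are one. The estimators are then $k$-local, bounded and positive semi-definite, with unit diagonal.

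For $k=3$, the summands in the inner products are continuous in $(\hat b_i,\hat b_j)$ and have the integrable envelope $|x_1|^{-\beta}(|x_1|+|x_i|+|x_j|)^{2q}$. The uniform law of large numbers and (\ref{gram}) give $\hat r_{ij}\to\psi_q(\rho_{ij\cdot1})$ for $i,j>1$, and the first row is consistent. By (\ref{psi}), for either $k$, all limiting errors are at most $(1-1/K(2q))\varepsilon+O(\varepsilon^2)$, uniformly in $p$. Let $2q$ increase to $\min(2,\alpha+k-2)$.
\end{proof}

\begin{rem}
We do not prove an analogue of Theorem \ref{spec} for triples, and we do not determine the least attainable correlation for a fixed $p$ when $\alpha+k<4$.
\end{rem}

\section{Numerical study}
Table \ref{tab} evaluates the constants at the three indices used in the experiments of \cite{BOT}. The entries come from closed formulas; no simulation is involved.

Two standard positive semi-definite procedures are included for comparison. The correlation of signs has slope $2/\pi$ at $\rho=0$. The correlation of $\sin(sx_i)$ and $\sin(sx_j)$ uses the same kind of information as (\ref{bot}). By (\ref{cf}) its slope is $\alpha ue^{-u}/(1-\exp(-2^{\alpha/2}u))$ with $u=s^\alpha$, and the supremum over $s$ is $\alpha2^{-\alpha/2}$.

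\begin{table}[H]
\centering
\begin{tabular}{|r|r|r||r|r|r|r|}
\hline
$\alpha$&$K(\alpha)$&$K(\alpha+1)$&signs&best sines&best pairs&best triples\\ \hline
0.5&1.2245&1.0166&0.363&0.580&0.183&0.016\\
1.0&1.0787&1&0.363&0.293&0.073&0\\
1.5&1.0166&1&0.363&0.108&0.016&0\\ \hline
\end{tabular}
\caption{The sharp constants, and the fraction of a weak correlation lost by positive semi-definite estimators. The last two columns are the constants of Corollary \ref{risk}.}\label{tab}
\end{table}

For example, at $\alpha=0.5$ the estimator (\ref{bot}) can converge to a weakly correlated matrix with an eigenvalue below $-0.22$, although the data are stable and every pair of coordinates fits the model exactly.

\section{Proofs}\label{proofs}
We construct the spectral measure of the required stable vector by perturbing a product of normal densities. Dilations of the perturbation are invisible to the stable law up to a constant factor, and this freedom is what allows constants larger than one. In this section $k\in\{2,3\}$, and $C$ denotes constants depending only on $\alpha$.

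\subsection{Realizable families}
Let $\varphi$ be the standard normal density and $h(x)=x\varphi(x)$. For a function $u$ on $\R$ put
\[
u_\sigma(x)=\sigma^{-1}u(x/\sigma),\qquad\|u\|=\sup_x(1+|x|)^6|u(x)|.
\]
We write $[u,v]$ and $[u,v,w]$ for tensor products averaged over the permutations of their factors. Thus $[u,v]$ is a symmetric function on $\R^2$. Let $\Phi$ be the standard normal density on $\R^k$. Put $T(u)=[u,u]$ if $k=2$, and $T(u)=[u,u,\varphi]$ if $k=3$.

For a function $W$ on $\R^k$ let $W^\#(\mathbf t)=\int|\mathbf t^\top\x|^\alpha W(\x)\,d\x$. A family $(W_I)$, indexed by the $k$-subsets of $\{1,\dots,p\}$, is \emph{realizable} if there is a finite positive measure $G$ on the unit sphere of $\R^p$ with
\[
\int|\mathbf t^\top\mathbf s|^\alpha G(d\mathbf s)=W_I^\#(\mathbf t_I)\quad\text{whenever $\mathbf t$ is supported in }I.
\]
A single symmetric function $W$ is identified with the constant family. We use four facts.
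\begin{enumerate}
\item[(R1)] The $k$-dimensional marginal densities of a finite positive measure $M$ on $\R^p$ with finite $\alpha$-th moment are realizable. Indeed, let $G$ be the radial projection of $|\x|^\alpha M(d\x)$.
\item[(R2)] Realizable families form a convex cone, closed under pointwise convergence of the $W_I^\#$. Closedness follows by weak compactness, since the mass of $G$ is at most $\sum_i\int|s_i|^\alpha dG$.
\item[(R3)] Replacing every factor $u$ of a tensor product $W$ by $u_\sigma$ multiplies $W^\#$ by $\sigma^\alpha$.
\item[(R4)] If the densities of $N(0,\mathbf R_{II})$ form a realizable family, then $\mathbf R$ is $k$-attained by a symmetric $\alpha$-stable vector. Its characteristic function is $\exp\{-(2^{\alpha/2}m_\alpha)^{-1}\int|\mathbf t^\top\mathbf s|^\alpha G(d\mathbf s)\}$; see \cite[Section 2.4]{ST}.
\end{enumerate}

A random sign vector $\mathbf z$ is called symmetric if $-\mathbf z$ has the same law. For a symmetric matrix $\mathbf M$, let $\gamma(\mathbf M)$ be the least $\lambda\ge0$ such that $\mathbf M_{ij}=\lambda\E z_iz_j$ for all $i\ne j$ and some symmetric sign vector. Mixing laws shows that $\gamma$ is subadditive.

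\begin{lem}\label{signs}
\begin{enumerate}
\item[(a)] If $\mathbf M$ has zero diagonal, then $\gamma(\mathbf M)\le2\|\mathbf M\|_\op$.
\item[(b)] If $\mathbf D$ is positive semi-definite, then $\gamma(\mathbf D)\le4\delta(\mathbf D)$.
\item[(c)] For $N\ge2$, every number in $[-1/N,0]$ is the correlation of a symmetric exchangeable vector of $N$ signs.
\item[(d)] There is $r>0$ such that, for all $p\ge3$, every $\boldsymbol\theta\in\R^3$ with $|\boldsymbol\theta|\le r/p$ equals $(\E z_1,\E z_1z_2,\E z_1z_2z_3)$ for an exchangeable vector of $p$ signs.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We follow \cite{Kri}. Let $\|\mathbf M\|_\op=1/2$. The operator norm is submultiplicative for Hadamard products, so the matrix $(\sin\frac\pi2\mathbf M_{ij})$ has norm at most $\sinh(\pi/4)<1$. Adding $\mathbf I$ gives a correlation matrix. By the arcsine law, the signs of the corresponding normal vector have correlations $\mathbf M_{ij}$.

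(b) We use Gaussian biases, as in \cite{CW}. Let $\delta=\delta(\mathbf D)>0$ and $\boldsymbol\xi\sim N(0,\mathbf D/\delta)$. Given $\boldsymbol\xi$, draw independent signs with means $\exp\{(\mathbf D_{ii}/\delta-1)/2\}\sin\xi_i$. Their correlations are $e^{-1}\sinh(\mathbf D_{ij}/\delta)$. Since $|\sinh t-t|\le t^2/5$ for $|t|\le1$, the matrix with off-diagonal entries $\mathbf D_{ij}-\delta\sinh(\mathbf D_{ij}/\delta)$ and zero diagonal has absolute row sums at most $\delta/5$. By (a), $\gamma(\mathbf D)\le e\delta+2\delta/5$.

(c) The uniform law on sign vectors with $|\sum z_i|\le1$ has correlation $-1/(N-1)$ or $-1/N$, according to the parity of $N$. Mix it with independent fair signs.

(d) Conditionally independent signs with a common random mean $t\in[-1,1]$ have the moments $(\E t,\E t^2,\E t^3)$. Perturbing the uniform density of $t$ by cubic polynomials shows that these vectors fill a ball, of radius $r$ say, around $(0,1/3,0)$. With probability $1/p$ use such signs with moments $(0,1/3,0)+p\boldsymbol\theta$. Otherwise use (c) with correlation $-1/(3(p-1))$.
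\end{proof}

\begin{lem}\label{small}
The following families are realizable.
\begin{enumerate}
\item[(a)] $\big(L^2\sigma^\alpha\gamma(\mathbf M)\Phi+\mathbf M_{ij}[u,u]\big)_{i<j}$, if $\int u=0$ and $|u|\le L\varphi_\sigma$.
\item[(b)] $\big(C\|\mathbf M\|_\op\|u\|\|v\|\Phi+\mathbf M_{ij}[u,v]\big)_{i<j}$, if $u,v$ are odd and $\mathbf M$ has zero diagonal.
\item[(c)] $C\|u\|\|v\|\|w\|\Phi+p^{-1}[u,v,w]$, for all $p\ge3$ and all measurable $u,v,w$ of finite norm.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\int u=0$ and $|u|\le\varphi$. Given a sign vector $\mathbf z$, draw the coordinates independently with densities $\varphi+z_iu$. If $\mathbf z$ is symmetric, the bivariate marginals are $\Phi+\E[z_iz_j]\,[u,u]$. With (R1) and (R3), this proves (a). If $\mathbf z$ is as in Lemma \ref{signs}(d), the trivariate marginals are
\begin{equation}\label{tri}
\Phi+3\theta_1[u,\varphi,\varphi]+3\theta_2[u,u,\varphi]+\theta_3[u,u,u].
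\end{equation}

Any $f$ with $|f|\le\varphi$ can be written as $a\varphi+2u$, with $|a|\le1$ and $u$ as above. Expanding $[f,f,f]$ and comparing with (\ref{tri}) shows that $C\Phi\pm p^{-1}[f,f,f]$ is realizable. By polarization and (R3),
\begin{equation}\label{dom}
CL_1L_2L_3\,\sigma^\alpha\Phi+p^{-1}[u,v,w]
\end{equation}
is realizable whenever $|u|\le L_1\varphi_\sigma$, $|v|\le L_2\varphi_\sigma$ and $|w|\le L_3\varphi_\sigma$.

For general $u,v,w$, split each function into its restrictions to $\{|x|\le1\}$ and to $\{2^{j-1}<|x|\le2^j\}$, $j\ge1$. For the pieces numbered $j_1,j_2,j_3$, use (\ref{dom}) with $\sigma=2^{\max j_i}$. The coefficient of $\Phi$ is at most
\[
C\|u\|\|v\|\|w\|\,\sigma^{3+\alpha}\,2^{-6(j_1+j_2+j_3)}.
\]
These bounds are summable, and (R2) gives (c). Part (b) follows from (a) and Lemma \ref{signs}(a) by the same polarization and splitting, since the pieces of an odd function are odd.
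\end{proof}

\subsection{The cost of a perturbation}
Let $\mathcal E$ be the closure, in the norm $\|\cdot\|$, of the continuous functions with compact support. For $k=2$ let $\mathcal T$ be the linear span of the $[u,v]$ with odd $u,v\in\mathcal E$. For $k=3$ let it be the span of the $[u,v,w]$ with $u,v,w\in\mathcal E$. The \emph{cost} $c(W)$ of $W\in\mathcal T$ is the infimum of the $\lambda>0$ with the following property.
\begin{itemize}
\item For $k=2$: there is $\delta>0$ such that $(\lambda\Phi+\mathbf D_{ij}W)_{i<j}$ is realizable for every matrix $\mathbf D$, of any order, with $0\preceq\mathbf D\preceq\mathbf I$ and $\delta(\mathbf D)\le\delta$.
\item For $k=3$: the function $\lambda\Phi+\frac3pW$ is realizable for all large $p$.
\end{itemize}
Every $\lambda>c(W)$ has the property, because $\Phi$ is realizable. By (R2), $c$ is subadditive and positively homogeneous, and it depends only on $W^\#$. By Lemma \ref{small}, the cost of a tensor product is at most $C$ times the product of the norms of its factors.

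The next lemma says that negative correlation can be created in many disjoint ranges of magnitude at the price of one copy of $\Phi$.

\begin{lem}\label{bins}
Let $E_1,\dots,E_L$ be disjoint symmetric Borel sets with $P_l=\int_{E_l}\varphi>0$. Let $u^l\in\mathcal E$ be odd, vanish outside $E_l$ and satisfy $|u^l|\le\varphi$. Then
\[
c\Big(-\sum_lP_l^{-1}T(u^l)\Big)\le1 .
\]
\end{lem}

\begin{proof}
Draw $|x_1|,\dots,|x_p|$ as the absolute values of independent standard normal variables, and put $I_l=\{i:|x_i|\in E_l\}$. On each $I_l$ choose a symmetric vector of auxiliary signs $z_i$. Its law, specified below, depends only on $I_l$, and the choices for different $l$ are conditionally independent. Finally, choose the signs of the $x_i$ independently, with mean $z_iu^l(|x_i|)/\varphi(x_i)$ for $i\in I_l$, and with mean zero for the remaining indices.

\emph{The case $k=3$.} When $|I_l|\ge2$, use exchangeable signs with correlation $-1/|I_l|$, from Lemma \ref{signs}(c). Products of an odd number of signs from one group have mean zero. So the trivariate marginal is
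\[
\Phi-3\sum_l\Big(\E\frac1{3+N_l}\,[u^l,u^l,\varphi1_{E_l}]+\E\frac1{2+N_l}\,[u^l,u^l,\varphi1_{E_l^c}]\Big),
\]
where $N_l$ is binomial with parameters $p-3$ and $P_l$. Both expectations equal $(pP_l)^{-1}+o(1/p)$. By Lemma \ref{small}(c), the errors can be removed by adding $o(1)\Phi$. This proves the claim.

\emph{The case $k=2$.} We use the following guarantee for the Gram--Schmidt walk \cite{HSSZ}. For vectors $\mathbf a_i$ of squared length at most $\delta$, and for $0<\omega<1$, there is a centred random sign vector with
\[
\operatorname{Cov}(\mathbf z)\preceq\omega^{-1}\mathbf I,\qquad\operatorname{Cov}\Big(\sum_iz_i\mathbf a_i\Big)\preceq\frac\delta{1-\omega}\,\mathbf I .
\]
Multiplying by an independent fair sign makes it symmetric. Let $0\preceq\mathbf D\preceq\mathbf I$ and $\delta(\mathbf D)\le\delta<1$. Apply the guarantee on $I_l$, with $\mathbf a_i=\mathbf D^{1/2}\mathbf e_i$ and $\omega=1-\sqrt\delta$.

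Let $\mathbf V^l$ be the covariance matrix of the vector $(P_l^{-1/2}z_i1_{\{i\in I_l\}})_{i\le p}$. It has unit diagonal, and the bivariate marginals of $\x$ are
\begin{equation}\label{biv}
\Phi+\sum_lP_l^{-1}\mathbf V^l_{ij}\,[u^l,u^l].
\end{equation}
Averaging the guarantee over $I_l$ gives $\mathbf V^l\preceq\omega^{-1}\mathbf I$ and $\mathbf D^{1/2}\mathbf V^l\mathbf D^{1/2}\preceq P_l^{-1}\sqrt\delta\,\mathbf I$. Split a unit vector as $\mathbf v=(\mathbf I-\mathbf D)\mathbf v+\mathbf D\mathbf v$. Since $(\mathbf I-\mathbf D)^2\preceq\mathbf I-\mathbf D$, we get
\[
(\mathbf v^\top\mathbf V^l\mathbf v)^{1/2}\le\omega^{-1/2}\big(\mathbf v^\top(\mathbf I-\mathbf D)\mathbf v\big)^{1/2}+P_l^{-1/2}\delta^{1/4}.
\]
Hence $\mathbf F^l=(1+\eta)\mathbf I-\mathbf D-\mathbf V^l$ is positive semi-definite for some $\eta$ which tends to zero with $\delta$, uniformly in $p$ and $\mathbf D$.

The diagonal entries of $\mathbf F^l$ are at most $\eta$, and its norm is at most $1+\eta$. So $\delta(\mathbf F^l)^2\le\eta(1+\eta)$. By Lemmas \ref{signs}(b) and \ref{small}(a), the family $\big(o(1)\Phi+\sum_lP_l^{-1}\mathbf F^l_{ij}[u^l,u^l]\big)_{i<j}$ is realizable as $\delta\to0$. Add it to (\ref{biv}), and note that $\mathbf V^l_{ij}+\mathbf F^l_{ij}=-\mathbf D_{ij}$ for $i\ne j$.
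\end{proof}

\begin{lem}\label{key}
If $\nu=\alpha+k-2<2$, then $c(-T(h))\le1/K(\nu)$.
\end{lem}

\begin{proof}
\emph{A dual functional.} By the Hahn--Banach theorem there is a linear functional $Q$ on $\mathcal T$ with
\[
-c(W)\le Q(W)\le c(-W)\quad\text{for all }W,\qquad Q(T(h))=c(-T(h)).
\]
We regard $Q$ as a symmetric $k$-linear form. It is continuous by Lemma \ref{small}. By (R3), dilating all its arguments by $\sigma$ multiplies it by $\sigma^\alpha$.

\emph{Positivity.} Let $k=2$, and let $u$ be odd, continuous and compactly supported. Then $c([u,u])=0$ by Lemmas \ref{signs}(b) and \ref{small}(a). Thus $Q(u,u)\ge0$, and by continuity this holds for all odd $u\in\mathcal E$.

For $k=3$ we claim that
\begin{equation}\label{pos}
Q(u,u,v)\ge0\quad\text{for all odd $u\in\mathcal E$ and all even $v\in\mathcal E$ with $v\ge0$.}
\end{equation}
Product measures show that $[f,f,f]$ has cost zero if $f\ge0$, so $Q(f,f,f)\ge0$ for such $f$. Both $\Phi$ and $-\Phi$ have cost zero, so $Q(\varphi_\sigma,\varphi_\sigma,\varphi_\sigma)=0$ for all $\sigma$.

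Suppose that $f\in\mathcal E$ is strictly positive and $Q(f,f,f)=0$. For continuous $w$ with compact support, $f+tw\ge0$ when $|t|$ is small, so the cubic form has a local minimum at $t=0$. Hence $Q(f,f,w)=0$, and by density this holds for all $w\in\mathcal E$.

Apply this first to $f=\varphi_\sigma$. It follows that the cubic form also vanishes at $f=\varphi_\sigma+\varphi_{\sigma'}$. A second application, to this $f$, gives $Q(\varphi_\sigma,\varphi_{\sigma'},w)=0$ for all $\sigma,\sigma',w$. The $\varphi_\sigma$ span a dense subspace of the even functions in $\mathcal E$, since a measure on $[0,\infty)$ annihilating them has zero Laplace transform in the variable $x^2$. Therefore $Q(v,v,v)=0$ for every even $v\in\mathcal E$.

Now let $v>0$ be even and let $u$ be odd with compact support. For small $t$ the functions $v\pm tu$ are non-negative, and the sum of the values of the cubic form at them is $6t^2Q(u,u,v)$. This proves (\ref{pos}) for such $u,v$, and continuity gives the general case.

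For both values of $k$ we conclude that $|u|_Q=Q(T(u))^{1/2}$ is a continuous seminorm on the odd functions in $\mathcal E$. We have to show that $|h|_Q^2\le1/K(\nu)$.

\emph{A bound for narrow functions.} Fix $\zeta>1$. Choose an odd continuous function $\chi$, non-negative on $(0,\infty)$ and supported in $\{1\le|x|\le\zeta\}$, with
\[
\int|\chi|=1,\qquad|\chi|\le\frac\zeta{2(\zeta-1)} .
\]
There is a positive measure $\tau$ on $[0,\infty)$ such that
\begin{equation}\label{tau}
|\chi_s|_Q^2=s^\nu\int e^{-s^2y^2/2}\,\tau(dy),\qquad s>0 .
\end{equation}
For $k=2$ it is a point mass at zero. For $k=3$, homogeneity gives $|\chi_s|_Q^2=s^\alpha Q(\chi,\chi,\varphi_{1/s})$. By (\ref{pos}) and the Riesz theorem, $v\mapsto Q(\chi,\chi,v)$ is integration against a positive measure, which gives (\ref{tau}). Tonelli's theorem now yields, for $a\ge0$ and $t>0$,
\begin{equation}\label{mellin}
2\int_0^\infty s^a\varphi(ts)\,|\chi_s|_Q^2\,ds=m_{\nu+a}\int(t^2+y^2)^{-(\nu+a+1)/2}\,\tau(dy).
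\end{equation}

The set $\{s\le|x|<\zeta s\}$ has normal probability at most $2(\zeta-1)s\varphi(s)$. The function $2\zeta^{-1}(\zeta-1)s\,\varphi(\zeta s)\chi_s$ vanishes outside this set and is bounded in absolute value by $\varphi$. These sets are disjoint as $s$ runs through a progression $s_0\zeta^{\mathbb Z}$. Put $\zeta_1=(2\zeta^2-1)^{1/2}$, so that $\varphi(\zeta s)^2/\varphi(s)=\varphi(\zeta_1s)$. Lemma \ref{bins}, applied to finite parts of the progression, gives
\[
2\zeta^{-2}(\zeta-1)\sum_{s\in s_0\zeta^{\mathbb Z}}s\,\varphi(\zeta_1s)\,|\chi_s|_Q^2\le1 .
\]
Integrate against $ds_0/s_0$ over $[1,\zeta)$ and use $\log\zeta\le\zeta-1$. This shows that the left side of (\ref{mellin}), with $a=0$ and $t=\zeta_1$, is at most $\zeta^2$. Since $\zeta_1^2+y^2\le\zeta_1^2(1+y^2)$, we obtain
\begin{equation}\label{trace}
\int(1+y^2)^{-(\nu+1)/2}\,\tau(dy)\le\zeta^2\zeta_1^{\nu+1}/m_\nu .
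\end{equation}

\emph{A Schur test.} Consider the $\mathcal E$-valued integral
\[
h^\zeta=2\int_0^\infty h(s)\chi_s\,ds=2\int_1^\zeta\chi(y)h_y\,dy .
\]
The second expression shows that $h^\zeta\to h$ in $\mathcal E$ as $\zeta\downarrow1$. Put $q=\nu/2<1$. We apply the triangle inequality to the first expression, then the Cauchy--Schwarz inequality, and then (\ref{mellin}) with $a=1-q$ and $t=1$:
\begin{align*}
|h^\zeta|_Q^2&\le\Big(2\int_0^\infty s^qh(s)\,ds\Big)\Big(2\int_0^\infty s^{-q}h(s)\,|\chi_s|_Q^2\,ds\Big)\\
&=m_{1+q}^2\int(1+y^2)^{-(\nu+2-q)/2}\,\tau(dy)\ \le\ \zeta^2\zeta_1^{\nu+1}\,\frac{m_{1+q}^2}{m_\nu}.
\end{align*}
The last step uses $q<1$ and (\ref{trace}). Letting $\zeta\downarrow1$ and recalling (\ref{Km}) completes the proof.
\end{proof}

\subsection{The main theorems}
We need Cram\'er's inequality for Hermite polynomials \cite[22.14.17]{AS}, in the form
\begin{equation}\label{cramer}
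|\varphi^{(l)}(x)|\le C\sqrt{l!}\;e^{-x^2/4},\qquad l\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{spec}]
We may assume that $\kappa=K(\alpha)-\varepsilon$ is positive. Put $\mathbf B=\mathbf R-\mathbf I$ and $\delta=\delta(\mathbf B)$, and suppose $\delta\le1/2$. Write $\mathbf B=\mathbf B^+-\mathbf B^-$ for the decomposition into positive and negative spectral parts. Then $\mathbf B^-\preceq\kappa\mathbf I$. Also $\delta(\mathbf B^\pm)\le\delta$, because $(\mathbf B^+)^2+(\mathbf B^-)^2=\mathbf B^2$.

Let $h^{(l)}_*=\varphi^{(l)}/\sqrt{l!}$. By Mehler's formula, the bivariate standard normal density with correlation $\mathbf B_{ij}$ is
\begin{equation}\label{mehler}
\Phi-\mathbf B^-_{ij}[h,h]+\mathbf B^+_{ij}[h,h]+\sum_{l\ge2}(\mathbf B_{ij})^l\,[h^{(l)}_*,h^{(l)}_*].
\end{equation}
We treat the three perturbations separately.

Fix $\lambda$ with $\kappa/K(\alpha)<\lambda<1$. By Lemma \ref{key}, applied with $\mathbf D=\mathbf B^-/\kappa$, the family $(\lambda\Phi-\mathbf B^-_{ij}[h,h])$ is realizable once $\delta$ is below a bound depending only on $\alpha$ and $\varepsilon$.

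The functions $h$ and $h^{(l)}_*$, $l\ge2$, have integral zero. By (\ref{cramer}) they are bounded in absolute value by $C\varphi_2$. Lemmas \ref{signs}(b) and \ref{small}(a) show that $(C\delta\Phi+\mathbf B^+_{ij}[h,h])$ is realizable.

For $l\ge2$ the matrix $((\mathbf B_{ij})^l)$ has zero diagonal and absolute row sums at most $\delta^l$. By Lemmas \ref{signs}(a) and \ref{small}(a) and by (R2), the series in (\ref{mehler}) becomes realizable after adding $C\delta^2\Phi$.

For small $\delta$ the total multiple of $\Phi$ used is $\lambda+C\delta+C\delta^2\le1$. So the family (\ref{mehler}) is realizable, and (R4) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equi}]
By Proposition \ref{lower}(a), only the existence statement needs proof. Put $\rho=-\kappa/p$. If $\alpha+k-2\ge2$, then $\kappa<1$ and the law $S_p(0,\mathbf R_\rho,\alpha)$ is an example. If $k=2$, apply Theorem \ref{spec}, noting that $\lambda_{\min}(\mathbf R_\rho)\ge1-\kappa$ and $\delta(\mathbf R_\rho-\mathbf I)\to0$.

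There remains the case $k=3$, $\alpha<1$. For small $|\rho|$, Fourier transformation shows that the trivariate standard normal density with common correlation $\rho$ is
\[
\sum_{l\ge0}\frac{\rho^l}{l!}(\partial_1\partial_2+\partial_1\partial_3+\partial_2\partial_3)^l\Phi=\Phi-\frac{3\kappa}p[h,h,\varphi]+Z,
\]
where $Z$ collects the terms with $l\ge2$. The $l$-th term is symmetric, so it is $\rho^l/l!$ times a sum of $3^l$ products $[\varphi^{(a_1)},\varphi^{(a_2)},\varphi^{(a_3)}]$ with $a_1+a_2+a_3=2l$. We have
\[
(a_1!\,a_2!\,a_3!)^{1/2}\le((2l)!)^{1/2}\le2^l\,l!\,.
\]
By (\ref{cramer}), $Z$ is therefore a series of tensor products in which the products of the norms sum to at most $C\sum_{l\ge2}(6|\rho|)^l=O(p^{-2})$. Lemma \ref{small}(c) and (R2) show that $O(1/p)\Phi+Z$ is realizable.

Fix $\lambda$ with $\kappa/K(\alpha+1)<\lambda<1$. By Lemma \ref{key}, $\lambda\Phi-\frac{3\kappa}p[h,h,\varphi]$ is realizable for all large $p$. So is $(1-\lambda)\Phi+Z$. Their sum is the required normal density, and (R4) completes the proof.
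\end{proof}

\end{document}
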